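# A likelihood-ratio proof of the error bound for the generalized latent space model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Latent space model; Likelihood ratio; One-mode network; Two-mode network

**Abstract.** The generalized latent space model of Fan et al. (2024) describes a one-mode network and a two-mode network through shared latent vectors. Its main theorem bounds the Frobenius error of the maximum likelihood estimator. The existing proof rests on a spectral norm bound for a random matrix. A short, self-contained proof is given here in which no random matrix has to be bounded. If the estimator is far from the truth, then one fixed average of square-rooted likelihood ratios is exponentially large, although its expectation is at most one. The theorem follows from Markov's inequality, with explicit constants. The same argument reduces the dependence on the bound $M$ for the logits from $e^{M}$ to $(1+M)^{1/2}e^{M/2}$.

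## 1. Introduction

Network data often record two kinds of relations at once. A review platform, for example, stores friendships among its users, which form a one-mode network, and links from users to businesses, which form a two-mode network. Latent space models, introduced by Hoff et al. (2002), explain links by low-dimensional vectors attached to the nodes. Their likelihood theory has been developed for single networks, multilayer networks and networks with node variables (see, e.g., Ma et al., 2020; Zhang et al., 2020, 2022). Fan et al. (2024) modeled the two kinds of networks jointly, and their Theorem 1 bounds the error of the resulting maximum likelihood estimator (MLE).

Comparable bounds are known for binary matrices and tensors (see, e.g., Bhaskar and Javanmard, 2015; Wang and Li, 2020). The shortest route to them that we know is the one taken by Fan et al. (2024), and it has four stages. A Taylor expansion bounds the squared error by an inner product with the noise matrix. Duality between matrix norms bounds that inner product in terms of the spectral norm of the noise. Hoeffding's lemma controls each fixed bilinear form of the noise. Finally, this control is made uniform, which requires constructing nets of two spheres, passing from the nets to the spheres, and taking a union bound (Tomioka and Suzuki, 2014). The variational formula for relative entropy can replace the nets (see, e.g., Catoni and Giulini, 2017; Zhivotovskiy, 2024), but the other stages remain. In addition, a symmetric adjacency matrix has dependent entries, which need separate attention.

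In this work, we argue directly with the likelihood. If a distant parameter fits the data as well as the truth, then by strong convexity a point between them fits much better than the truth. This gain survives, on average, when the two low-rank factors of the displacement are perturbed. Since a likelihood ratio has mean one, such a gain is improbable. The proof uses Taylor's theorem, the scaling of volume, and the inequalities of Jensen and Markov. It needs no norm duality, Hoeffding lemma, net or relative entropy.

The individual devices have earlier sources. Mixtures of likelihood ratios are classical (see, e.g., Robbins, 1970), as is the use of their square roots (Barron and Cover, 1991; Zhang, 2006). Moving along a segment to localize a convex problem is also standard (see, e.g., Hjort and Pollard, 1993). Comparing a convex body with a small copy of itself is an idea of Blum and Kalai (1999), which Lee et al. (2024) applied to likelihood ratios in generalized linear models. Zhivotovskiy (2024, Section 2.1) averaged a bilinear form over a product of shifted balls. These last two arguments are the closest to ours. Averages over low-rank factors also appear in Bayesian matrix completion (Mai and Alquier, 2015; Mai, 2024), where the bounds concern posterior distributions or their means and contain a logarithm of the dimension. Our contribution is to combine these devices on the factors of the *error*, rescaled to a fixed length. This treats the MLE itself and produces no logarithm of the dimension.

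Section 2 recalls the model and the estimator, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Models and methodology

### 2.1. Model and notations

Let $A\in\{0,1\}^{n_1\times n_1}$ be the symmetric adjacency matrix of the one-mode network, and let $D\in\{0,1\}^{n_1\times n_2}$ be that of the two-mode network. Put $Y=[A,D]$. The model of Fan et al. (2024) has logit matrix $\Theta=[\Theta^A,\Theta^D]$, where

$$
\Theta^A=\alpha1_{n_1}^\top+1_{n_1}\alpha^\top+ZZ^\top,\qquad
\Theta^D=\beta1_{n_2}^\top+1_{n_1}\gamma^\top+ZW^\top. \tag{1}
$$

Here $\alpha,\beta\in\mathbb R^{n_1}$ and $\gamma\in\mathbb R^{n_2}$ are degree parameters, and the rows of $Z\in\mathbb R^{n_1\times k}$ and $W\in\mathbb R^{n_2\times k}$ are latent vectors. True values carry an asterisk.

Write $b(x)=\ln(1+e^x)$ and $\sigma=b'$. Each $Y_{ij}$ is Bernoulli with mean $\sigma(\Theta^*_{ij})$, and the entries are independent apart from the identities $A_{ij}=A_{ji}$. As in the original proof, the diagonal of $A$ follows the model. Remark 2 covers networks without self-loops.

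We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The parameter space $\mathcal F$ consists of the matrices (1) with

$$
Z^\top1_{n_1}=0,\quad W^\top1_{n_2}=0,\quad \beta^\top1_{n_1}=0,\quad
\|\Theta^A\|_{\max}\le M_A,\quad\|\Theta^D\|_{\max}\le M_D.
$$

Throughout,

$$
N=2n_1+n_2,\qquad M=\max\{M_A,M_D\},\qquad \kappa=\inf_{|x|<M}b''(x)=b''(M).
$$

Since $b''=\sigma(1-\sigma)$, we have $b''\le1/4$ everywhere and $0<\kappa\le1/4$.

### 2.2. Parameter estimation

For any real matrix $\Theta$ of the same size as $Y$, let

$$
L(\Theta)=\sum_{i=1}^{n_1}\sum_{j=1}^{n_1+n_2}\{b(\Theta_{ij})-Y_{ij}\Theta_{ij}\}. \tag{2}
$$

This is the objective $L_A+L_D$ of Fan et al. (2024), where $L_A$ and $L_D$ are the sums over the two blocks. The MLE $\hat\Theta$ minimizes (2) over matrices of the form (1), subject to the three centering constraints. We use only its consequence $L(\hat\Theta)\le L(\Theta^*)$.

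## 3. Theoretical results

We begin with the error bound, and then comment on the one-step update of the shared latent vectors.

**Theorem 1.** *Let $\Theta^*\in\mathcal F$ and $t>0$. With probability at least $1-e^{-t}$, every $\Theta\in\mathcal F$ with $L(\Theta)\le L(\Theta^*)$ satisfies*

$$
\|\Theta-\Theta^*\|_F^2\le\frac{32}{\kappa}\left\{(2k+3)N\ln\left(1+\frac1\kappa\right)+t\right\}. \tag{3}
$$

*In particular, if $\hat\Theta\in\mathcal F$, then with probability at least $1-e^{-(2n_1+n_2)}$,*

$$
\|\hat\Theta-\Theta^*\|_F\le\frac{8\sqrt{k+2}\,\sqrt{2n_1+n_2}}{\kappa}. \tag{4}
$$

Appendix A contains the proof. Inequality (4) is Theorem 1 of Fan et al. (2024), under the same assumptions, with $c=1$ and $C=8$. No relation among $n_1,n_2,k,M_A$ and $M_D$ is required. Because $1/\kappa=2+e^M+e^{-M}$, inequality (3) with $t=N$ gives an error of order $e^{M/2}\{(1+M)kN\}^{1/2}$, whereas (4) gives $e^M(kN)^{1/2}$.

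**Remark 1.** The original proof applies a bound for matrices with independent entries to $Y-\mathbb EY$, whose first block is symmetric. This can be repaired by splitting that block into triangular parts. In our proof, taking square roots of the likelihood ratios accounts for the symmetry.

**Remark 2.** If $A_{ii}=0$ for all $i$ while the diagonal terms are kept in (2), then (4) holds with 16 in place of 8. See Appendix B.

Fan et al. (2024, Theorem 2) also study one gradient step for $Z$. That result is logically separate from Theorem 1. We include it because its range of step sizes needs a correction, and our proof of it is their argument in matrix form.

Hold initial estimates $\widetilde\alpha,\widetilde\beta,\widetilde\gamma,\widetilde Z,\widetilde W$ fixed, and take expectations over $D$ drawn from the model, as they do. If $\nabla_ZL_A$ vanishes at these estimates, the step of size $\eta$ is

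$$
\widehat Z=\widetilde Z+\eta\{D-\sigma(\widetilde\Theta^D)\}\widetilde W,
$$

where $\widetilde\Theta^D$ is given by (1). Let $\widetilde\nu_1$ and $\widetilde\nu_k$ be the largest and smallest eigenvalues of $\widetilde W^\top\widetilde W/n_2$, and define

$$
\begin{gathered}
\delta=\|\widetilde Z-Z^*\|_F,\qquad
Q=\Theta^{*D}-\widetilde\beta1_{n_2}^\top-1_{n_1}\widetilde\gamma^\top-Z^*\widetilde W^\top,\qquad s=\sigma'(M_D),\\
\mu=sn_2\widetilde\nu_k,\qquad\lambda=\frac{n_2\widetilde\nu_1}4,\qquad
g=\mu\delta-\frac{\sqrt\lambda}2\|Q\|_F,\qquad
\Delta=\frac{2\delta g}{g^2+kn_1\lambda}.
\end{gathered}
$$

Their condition (5) is equivalent to $g>0$, and $\Delta$ is the threshold in their (S7).

**Proposition 1.** *Suppose that $g>0$ and that the entries of $\Theta^{*D}$ and $\widetilde\Theta^D$ lie in $[-M_D,M_D]$. Then*

$$
\mathbb E\|\widehat Z-Z^*\|_F^2<\|\widetilde Z-Z^*\|_F^2
\qquad\text{for}\quad 0<\eta<\min\left\{\Delta,\frac2{\mu+\lambda}\right\}.
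$$

The bound on $\widetilde\Theta^D$ and the restriction $\eta\le2/(\mu+\lambda)$ are both used implicitly in the original proof. If $2\mu\delta^2\le kn_1$, then $\Delta\le1/\lambda\le2/(\mu+\lambda)$, so the whole published range $0<\eta<\Delta$ is valid. In general it is not, as an example in Appendix C shows.

## 4. Conclusions

The error bound for the generalized latent space model follows from Markov's inequality applied to a single average of square-rooted likelihood ratios. The structure (1) enters only through a bound on the rank of the error. Two questions are left open. First, we do not know whether the factor $\ln(1+1/\kappa)$ in (3) is necessary. Second, the theorem concerns estimates that fit at least as well as the truth, and it would be useful to know when projected gradient descent reaches such an estimate in the joint model.

## Appendix

Appendix A gives the complete proof of the main theorem. Appendices B and C justify Remark 2 and Proposition 1, and neither is needed for Appendix A.

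## Appendix A. Proof of Theorem 1

Put $f(H)=L(\Theta^*)-L(\Theta^*+H)$ and $r=2k+3$. For $\rho>0$, define

$$
K=\left\{(U,V)\in\mathbb R^{n_1\times r}\times\mathbb R^{(n_1+n_2)\times r}:\ \|U\|_2\le1,\ \|V\|_F\le\rho\right\}.
$$

This is a product of two norm balls and has dimension $rN$. Writing $\operatorname{avg}$ for the average over $(U,V)$ with respect to Lebesgue measure, set

$$
\Lambda=\operatorname*{avg}_{(1+\kappa)K}\ e^{f(UV^\top)/2}.
$$

**Step 1 (The mean of $\Lambda$ is at most one).** For any fixed matrix $H$, we have $e^{f(H)}=\prod_{i,j}R_{ij}$, where

$$
R_{ij}=\exp\{Y_{ij}H_{ij}-b(\Theta^*_{ij}+H_{ij})+b(\Theta^*_{ij})\}
$$

is a Bernoulli likelihood ratio and so has mean one. The factors are independent except for the symmetric pairs in $A$. For such a pair, $\mathbb E\sqrt{R_{ij}R_{ji}}\le\mathbb E(R_{ij}+R_{ji})/2=1$. For every other entry, $\mathbb E\sqrt{R_{ij}}\le1$. Hence $\mathbb Ee^{f(H)/2}\le1$, and averaging gives $\mathbb E\Lambda\le1$.

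**Step 2 (A distant fit gives a gain in likelihood).** Let $\mathcal B$ be the event that some $\Theta\in\mathcal F$ satisfies $L(\Theta)\le L(\Theta^*)$ and $\ell=\|\Theta-\Theta^*\|_F\ge2\rho$. On $\mathcal B$, take such a $\Theta$ and put $H_0=(\rho/\ell)(\Theta-\Theta^*)$.

Since $b''\ge\kappa$ on $[-M,M]$, the function $f$ is $\kappa$-strongly concave on the segment from $0$ to $\Theta-\Theta^*$. It is nonnegative at both ends, so

$$
f(H_0)\ge\frac\kappa2\rho(\ell-\rho)\ge\frac{\kappa\rho^2}2. \tag{S1}
$$

By (1), the columns of $H_0$ lie in the span of $\alpha-\alpha^*$, $\beta-\beta^*$, $1_{n_1}$ and the columns of $Z$ and $Z^*$. Thus $\operatorname{rank}(H_0)\le r$. Let $U_0$ consist of an orthonormal basis of the column space of $H_0$, padded with zero columns, and let $V_0=H_0^\top U_0$. Then $H_0=U_0V_0^\top$ and $(U_0,V_0)\in K$.

**Step 3 (The gain survives averaging).** Let $K_0=(U_0,V_0)+\kappa K$, which lies in $(1+\kappa)K$. Under the uniform distribution on $K_0$, the factors $U$ and $V$ are independent with means $U_0$ and $V_0$. Therefore $UV^\top$ has average $H_0$. Moreover, $UV^\top-H_0=(U-U_0)V^\top+U_0(V-V_0)^\top$, so on $K_0$,

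$$
\|UV^\top-H_0\|_F^2\le\{\kappa(1+\kappa)\rho+\kappa\rho\}^2\le2\kappa\rho^2,
$$

where we used $\kappa\le1/4$. Since $b''\le1/4$ on all of $\mathbb R$, Taylor's theorem gives

$$
f(UV^\top)\ge f(H_0)+\langle\nabla f(H_0),UV^\top-H_0\rangle-\frac18\|UV^\top-H_0\|_F^2.
$$

The linear term averages to zero over $K_0$, so (S1) yields $\operatorname{avg}_{K_0}f(UV^\top)\ge\kappa\rho^2/4$. By Jensen's inequality, on $\mathcal B$,

$$
\Lambda\ \ge\ \frac{\operatorname{vol}(K_0)}{\operatorname{vol}\{(1+\kappa)K\}}\ \operatorname*{avg}_{K_0}\ e^{f(UV^\top)/2}
\ \ge\ \left(1+\frac1\kappa\right)^{-rN}e^{\kappa\rho^2/8}. \tag{S2}
$$

Choose $\rho^2=8\kappa^{-1}\{rN\ln(1+1/\kappa)+t\}$. The right side of (S2) is then $e^t$, and Step 1 with Markov's inequality gives $\mathbb P(\mathcal B)\le e^{-t}$. This proves (3).

For $t=N$, the inequality $\ln(1+1/\kappa)\le1/\kappa$ bounds the right side of (3) by $32(2k+3+\kappa)N/\kappa^2\le64(k+2)N/\kappa^2$. This proves (4). $\square$

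## Appendix B. Networks without self-loops

Suppose $A_{ii}=0$ for all $i$. The derivation of (S2) is deterministic, so it still holds on $\mathcal B$ for every $\rho>0$. In Step 1, the diagonal factors satisfy $R_{ii}\le e^{|H_{ii}|}$, because $b$ is 1-Lipschitz. Hence $\mathbb Ee^{f(H)/2}\le\exp(\sqrt{n_1}\|H\|_F/2)$. On $(1+\kappa)K$ we have $\|UV^\top\|_F\le2\rho$, so $\mathbb E\Lambda\le e^{\sqrt{n_1}\rho}$.

Take $\rho=8\sqrt{(k+2)N}/\kappa$ and write $x=(k+2)N/\kappa$. Since $4n_1\le(k+2)N$, Markov's inequality and (S2) give

$$
\mathbb P(\mathcal B)\le\exp\left(\sqrt{n_1}\rho+\frac{rN}\kappa-\frac{\kappa\rho^2}8\right)\le e^{4x+2x-8x}\le e^{-N}.
$$

This is (4) with the constant 16. $\square$

## Appendix C. Proof of Proposition 1

Put $X=\widetilde Z-Z^*$, so that $\widetilde\Theta^D-\Theta^{*D}=X\widetilde W^\top-Q$. By the mean value theorem,

$$
\sigma(\widetilde\Theta^D)-\sigma(\Theta^{*D})=S\circ(X\widetilde W^\top-Q),
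$$

where $\circ$ is the entrywise product and $s\le S_{ij}\le1/4$. The linear map $T(G)=\{S\circ(G\widetilde W^\top)\}\widetilde W$ is self-adjoint, with $\langle G,T(G)\rangle=\sum_{i,j}S_{ij}(G\widetilde W^\top)_{ij}^2$. Its spectrum therefore lies in $[\mu,\lambda]$. For $0<\eta\le2/(\mu+\lambda)$, the map $I-\eta T$ has norm at most $1-\eta\mu$. Using $\|\widetilde W\|_2=2\sqrt\lambda$, we obtain

$$
\|\mathbb E\widehat Z-Z^*\|_F=\|(I-\eta T)X+\eta(S\circ Q)\widetilde W\|_F\le\delta-\eta g.
$$

The entries of $D$ are independent with variances at most $1/4$, so

$$
\mathbb E\|\widehat Z-\mathbb E\widehat Z\|_F^2\le\eta^2n_1\|\widetilde W\|_F^2/4\le\eta^2kn_1\lambda.
$$

Consequently $\mathbb E\|\widehat Z-Z^*\|_F^2\le(\delta-\eta g)^2+\eta^2kn_1\lambda$, which is less than $\delta^2$ when $\eta<\Delta$. $\square$

**The condition $\eta<\Delta$ alone is insufficient.** Let $k=1$, $n_1=2$ and $M_D=1$, and let $n_2\ge100$ be even. Take $Z^*=(1,-1)^\top$ and $\widetilde Z=0$. Let $W^*=\widetilde W$ have half its entries equal to $1$ and half equal to $-1$, and set all true and estimated degree parameters to zero.

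Then $\nabla_ZL_A=0$ at $\widetilde Z$, $Q=0$, $\delta^2=2$ and $g>0$, and the hypotheses of Theorem 2 of Fan et al. (2024) hold. With $s=\sigma'(1)=0.1966\ldots$,

$$
n_2\Delta=\frac{4s}{2s^2+1/(2n_2)}>9.
$$

For $\eta=9/n_2<\Delta$, we have $\mathbb E\widehat Z=9\{\sigma(1)-1/2\}Z^*$, and $9\{\sigma(1)-1/2\}>2$. Hence $\mathbb E\|\widehat Z-Z^*\|_F^2\ge\|\mathbb E\widehat Z-Z^*\|_F^2>\delta^2$.
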